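# Canonical Kernel Dimension Reduction without Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Without a ridge, kernel canonical correlation analysis assigns correlation one to every sample, and it is therefore regarded as uninformative. We show that it can still recover the central subspace at the parametric rate. Take Matérn kernels of order $s$ on $p$ predictors and of order $t$ on the ranks of $q$ responses, and put $\beta=t/q$. If $s>\beta p$, the canonical functions of the predictor are consistent for every ridge from zero to $o(n)$. Otherwise the leading ridgeless function is inconsistent at the sample points. In the consistent range, the ridgeless gradients fall into the central subspace if and only if $s>\beta(p+2)$. If $s>2\beta(p+2)$, the subspace estimator with boundary trimming is root-$n$ consistent and asymptotically normal, and the kernels enter its covariance through one explicit constant.

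*Keywords:* Benign overfitting, Canonical functions, Kernel dimension reduction, Ranks, Sufficient dimension reduction

## 1. Introduction

Sufficient dimension reduction seeks the smallest linear projection of a predictor $X$ that determines the conditional law of a response $Y$. Kernel methods approach this task without a parametric model. The gKDR method of Fukumizu and Leng (2011) differentiates a conditional mean embedding. The ccaKDR method of Tao and Feng (2017) differentiates a few canonical functions, obtained by kernel canonical correlation analysis (KCCA).

The theory of these methods depends on regularization. Fukumizu et al. (2007) proved KCCA consistent when the ridge on the covariance operators vanishes more slowly than $n^{-1/3}$, and Fan and Lian (2016) obtained minimax rates with a tuned ridge. Without a ridge, all sample canonical correlations equal one. This degeneracy is the standard argument that regularization is indispensable (Leurgans et al., 1993; Bach and Jordan, 2002; Karakasis and Saad, 2026).

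Two features of ccaKDR suggest another look. Its synthetic experiments combine a rank transform of the response with ridges as small as $10^{-7}$. Also, its projection uses only the predictor half of each canonical pair. We therefore ask: *does ccaKDR need a ridge at all?*

In this work we show that it does not, provided the predictor kernel is sufficiently smoother than the response kernel. The response half of each pair then absorbs the overfitting. We find the exact thresholds for the functions and for their gradients, and prove a central limit theorem for the estimated subspace. The kernels and dimensions stay fixed as $n$ grows.

Section 2 states the results and compares them with earlier work. Section 3 gives examples and Section 4 concludes. Assumptions and proofs are in the Appendix.

## 2. Ridgeless ccaKDR

### 2.1. Background

**Canonical functions.** Let $Tf(y)=\mathbb E[f(X)\mid Y=y]$. On centered square-integrable functions, $T$ has a singular system $Tf_h=\rho_hg_h$, with $\rho_1\ge\rho_2\ge\cdots$ and unit variances. Let $\mathcal S$ be the central subspace, $d$ its dimension and $\boldsymbol P$ its orthogonal projector. If $\rho_h>0$, then $\nabla f_h\in\mathcal S$.

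**Matérn kernels.** For $s>p/2$, set
$$\kappa_{\mathcal X}(x,x')=\int_{\mathbb R^p}e^{\mathrm i\theta\cdot(x-x')}(1+|\theta|^2)^{-s}\,d\theta .$$
Its reproducing kernel Hilbert space (RKHS) is the Sobolev space $H^s$. Define $\kappa_{\mathcal Y}$ on $\mathbb R^q$ likewise, with order $t>q/2$, and put $\beta=t/q>1/2$.

**Ranks.** Invertible transformations of $Y$ preserve $f_h$ and $\mathcal S$, so we take $Y$ to be uniform on $[0,1]^q$. The estimator sees the responses only through their ranks $u_1,\dots,u_n$, which fill a regular grid. For $q=1$ these are the ordinary ranks divided by $n$. For $q>1$ one may use optimal-assignment ranks (Deb and Sen, 2023).

**KCCA.** Let $\boldsymbol H=\boldsymbol I-\boldsymbol{11}^\top/n$, and let $\boldsymbol K_x,\boldsymbol K_y$ be the centered Gram matrices of $(x_i)$ and $(u_i)$. Inverses are taken on $\boldsymbol 1^\perp$ and extended by zero. The eigenproblem used by ccaKDR is
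$$\boldsymbol K_x\boldsymbol K_y\boldsymbol\xi'=\hat\rho(\boldsymbol K_x+\epsilon\boldsymbol I)^2\boldsymbol\xi,\qquad \boldsymbol K_y\boldsymbol K_x\boldsymbol\xi=\hat\rho(\boldsymbol K_y+\epsilon\boldsymbol I)^2\boldsymbol\xi'.$$
Put $\boldsymbol S_x=\boldsymbol K_x(\boldsymbol K_x+\epsilon\boldsymbol I)^{-1}$, and similarly $\boldsymbol S_y$. The scores $\boldsymbol z=\boldsymbol K_x\boldsymbol\xi$ satisfy
$$(\boldsymbol S_x^{-2}-\boldsymbol S_y^2)\boldsymbol z=(1-\hat\rho^2)\boldsymbol S_x^{-2}\boldsymbol z.\tag{1}$$
Normalize the $h$-th solution by $|\boldsymbol z_h|^2=n$. The estimated canonical function is
$$\hat f_h=\sum_i(\boldsymbol K_x^{-1}\boldsymbol z_h)_i\,\kappa_{\mathcal X}(\cdot,x_i).\tag{2}$$
Additive constants are ignored, and its sign is aligned with $f_h$.

### 2.2. The estimator and its limits

Divide (1) by $2\epsilon$ and let $\epsilon\downarrow0$ with the sample fixed. The matrix on the left tends to $\boldsymbol K_x^{-1}+\boldsymbol K_y^{-1}$, while $\boldsymbol S_x\to\boldsymbol I$. This defines the estimator at $\epsilon=0$.

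> **Algorithm 1: Ridgeless ccaKDR**
>
> **Input:** data, number of functions $l$, dimension $d$, continuous weight $\chi\ge0$.
>
> 1. Find the $l$ smallest eigenvalues $\theta_h$ of $\boldsymbol K_x^{-1}+\boldsymbol K_y^{-1}$ on $\boldsymbol 1^\perp$, with eigenvectors $|\boldsymbol z_h|^2=n$.
> 2. Form $\hat f_h$ by (2), and $\widehat{\boldsymbol\Gamma}=n^{-1}\sum_{i}\sum_{h\le l}\chi(x_i)\nabla\hat f_h(x_i)\nabla\hat f_h(x_i)^\top$.
> 3. Return the projector $\widehat{\boldsymbol P}$ onto the $d$ leading eigenvectors of $\widehat{\boldsymbol\Gamma}$.

The original ccaKDR has $\chi=1$. Write $\boldsymbol\Gamma=\sum_{h\le l}\mathbb E[\chi\nabla f_h\nabla f_h^\top]$, and let $\operatorname{Var}_n$ denote the variance over the sample. Assumptions (i)–(v) are listed in Appendix A. Random limits are in probability unless stated otherwise.

**Theorem 1.** *Assume (i)–(iii).*

*(a) If $s>\beta p$, then for every deterministic sequence $0\le\epsilon_n=o(n)$ and every $h\le l$,*
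$$\operatorname{Var}(\hat f_h-f_h)+\operatorname{Var}_n(\hat f_h-f_h)\to0 .$$
*For $\epsilon=0$, also $n\theta_h/\operatorname{tr}\boldsymbol K_y^{-1}\to1-\rho_h^2$.*

*(b) If $s\le\beta p$ and $\epsilon=0$, there is $c>0$ such that $\mathbb P\{\operatorname{Var}_n(\hat f_1-f)\ge c\}\to1$ for every fixed square-integrable $f$.*

Thus even the canonical correlations can be recovered, from the speed at which their sample versions approach one as $\epsilon\downarrow0$. Gradients need more smoothness.

**Theorem 2.** *Assume (i)–(iv), $d<p$, $\epsilon=0$ and $s>\beta p$. Put $r_n=n^{-1/2+\beta(p+2)/(2s)}$.*

*(a) For each $h\le l$, both $r_n^{-1}\|(\boldsymbol I-\boldsymbol P)\nabla\hat f_h\|_{L^2}$ and its reciprocal are $O_P(1)$. In particular, the gradient outside $\mathcal S$ tends to zero if and only if $s>\beta(p+2)$.*

*(b) If $s>\beta(p+2)$ and (v) holds, then $\|\widehat{\boldsymbol P}-\boldsymbol P\|=O_P(r_n)$.*

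To describe the limit law, let $\langle\!\langle\cdot\rangle\!\rangle$ denote the average over $[-\pi,\pi]^q$, and define
$$\omega(\theta)=\Big[(2\pi)^q\sum_{j\in\mathbb Z^q}|\theta+2\pi j|^{-2t}\Big]^{-1},\qquad w=\langle\!\langle\omega\rangle\!\rangle,\qquad\gamma=\frac{\langle\!\langle\omega^2\rangle\!\rangle}{w^2}-1 .$$
The function $\omega$ is continuous and vanishes only at zero, so $\gamma>0$. Let $\nu$ be the density of $X$, and let $X'$ be a conditionally independent copy of $X$ given $Y$. Set $\boldsymbol a=(\boldsymbol I-\boldsymbol P)\nabla(\chi\nu)/\nu$ and
$$\boldsymbol\zeta=\sum_{h\le l}\frac{\rho_hf_h(X)-g_h(Y)}{\rho_h}\nabla f_h(X),\qquad\boldsymbol\zeta'=\sum_{h\le l}\frac{f_h(X')-\rho_hg_h(Y)}{\rho_h^2}\nabla f_h(X).$$

**Theorem 3.** *Assume (i)–(v), $\epsilon=0$ and $s>2\beta(p+2)$. Let $\chi$ be smooth and compactly supported in the interior of the support of $X$. Then*
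$$\sqrt n\,(\widehat{\boldsymbol P}-\boldsymbol P)\ \xrightarrow{d}\ \boldsymbol G\boldsymbol\Gamma^++\boldsymbol\Gamma^+\boldsymbol G^\top,$$
*where $\boldsymbol\Gamma^+$ is the pseudoinverse and $\boldsymbol G$ is a centered Gaussian matrix with covariance*
$$\operatorname{Cov}\big(\boldsymbol a(X)\boldsymbol\zeta^\top\big)+\gamma\operatorname{Cov}\big(\boldsymbol a(X)\boldsymbol\zeta'^\top\big).\tag{3}$$

### 2.3. Further discussion

Algorithm 1 chooses scores that are cheap to interpolate from both variables. Interpolating $f(x_i)$ from the response ranks costs about $n^{2\beta}w\,\mathbb E\operatorname{Var}(f(X)\mid Y)$ in squared RKHS norm. After rescaling, the objective is therefore close to
$$w\,\mathbb E\operatorname{Var}(f(X)\mid Y)+n^{-2\beta}\|f\|_{H^s}^2 .$$
This is the criterion of Breiman and Friedman (1985), with an implicit ridge. Its effective dimension is $n^{\beta p/s}$, which explains the threshold in Theorem 1.

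The kernels enter (3) only through $\gamma$, and *$\gamma$ can be made arbitrarily small*. On $[-\pi,\pi]^q$, the series defining $\omega$ equals
$$|\theta|^{-2t}+\sum_{j\ne0}|2\pi j|^{-2t}+O(1),$$
uniformly as $t\downarrow q/2$. The middle term diverges, so bounded convergence gives $\gamma\to0$.

### 2.4. Comparison with related results

**Regularized methods.** On the scale of Gram matrices, the condition of Fukumizu et al. (2007), for a closely related regularizer, is $n^{2/3}\ll\epsilon_n\ll n$. Theorem 1 removes the lower restriction, under more specific assumptions on the kernels and the distribution. The best rate in the gKDR bound of Fukumizu and Leng (2011) is $n^{-1/3}$. Choi et al. (2026) approach that rate for nonlinear sufficient predictors. We know of no earlier root-$n$ limit law for ccaKDR, with or without a ridge.

**Kernel interpolation.** In regression, interpolation with Laplace or Sobolev kernels is inconsistent in fixed dimension (Rakhlin and Zhai, 2019; Buchholz, 2022). Haas et al. (2023) restore consistency with kernels that change with $n$. Here the kernels are fixed, and the algorithm chooses the values to interpolate.

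**Classical ideas.** The closest precedent is sliced inverse regression with two observations per slice (Hsing and Carroll, 1992), which is root-$n$ consistent despite its inconsistent slice means. The constant $\gamma$ is analogous to the variance inflation of difference-based estimators (Hall et al., 1990). Our use of integration by parts comes from derivative-functional estimation (Härdle and Stoker, 1989; Samarov, 1993), where root-$n$ rates are obtained with a shrinking bandwidth.

## 3. Examples

**Scalar response.** The Laplace kernel on ordinary ranks has $t=q=1$. Then $\omega\propto1-\cos\theta$ and $\gamma=1/2$. The theorems give the following regimes.

| Predictor order | Ridgeless behavior |
|---|---|
| $s\le p$ | Leading scores inconsistent |
| $p<s\le p+2$ | Functions consistent, gradients inconsistent |
| $s>p+2$ | Central subspace consistently estimated |
| $s>2p+4$ | Root-$n$ normal limit with trimming |

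The conditions on the density ratio $r$ in Appendix A hold when the observed response is a smooth function $F(X)$ plus independent standard logistic noise. At the two ends of the rank interval, $r$ converges with its $x$-derivatives to $e^{\pm F(x)}/\mathbb Ee^{\pm F(X)}$.

**Two Laplace kernels.** Here $s=(p+1)/2$ and $t=(q+1)/2$. The condition $s>\beta p$ becomes $p<q$.

**Gaussian predictor kernel.** Theorem 1(a) holds for every $t$. Its proof uses only that the predictor RKHS embeds continuously in some $H^s$ with $s>\beta p$, and that the kernel has a positive spectral density.

## 4. Conclusion

Perfect sample correlation does not make KCCA uninformative. With a rough kernel on the response ranks and a smooth kernel on the predictor, it estimates the canonical functions, the canonical correlations and the central subspace without a ridge.

The thresholds in Theorems 1 and 2(a) are exact. We do not claim this for Theorems 2(b) and 3. Our results also do not cover the Gaussian response kernel and low-rank approximations in the experiments of Tao and Feng (2017).

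## Appendix A. Assumptions

(i) The pairs $(x_i,y_i)$ are independent copies of $(X,Y)$. The density $\nu$ is bounded above and away from zero on its support $\Omega\subset\mathbb R^p$, a compact convex set with nonempty interior. The response is uniform on $[0,1]^q$. The joint density is $\nu(x)r(x,y)$, with $r$ continuous and strictly positive on $\Omega\times[0,1]^q$.

(ii) We have $n=N^q$. The points $u_i$ enumerate $\{1,\dots,N\}^q/N$, depend only on the responses, and satisfy $n^{-1}\sum_i|u_i-y_i|\to0$.

(iii) $\rho_1>\dots>\rho_l>\rho_{l+1}$.

(iv) The density $\nu$ is smooth on $\Omega$. All $x$-derivatives of $r$ exist and are continuous on $\Omega\times[0,1]^q$.

(v) The matrix $\boldsymbol\Gamma$ has rank $d$.

Under (iv), convexity of $\Omega$ gives $\mathcal S=\operatorname{span}\{\nabla_xr(x,y)\}$. Assumption (v) says that population ccaKDR with $l$ functions recovers all of $\mathcal S$.

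## Appendix B. Two lemmas

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2(\nu)$ inner product and norm, and $\mathbb E_y$ for expectation given all responses. A bold letter such as $\boldsymbol f$ denotes the vector of sample values of a function. Put
$$\boldsymbol W=n^{1-2\beta}\boldsymbol K_y^{-1},\qquad\lambda=n^{-2\beta},\qquad\eta=\lambda^{1/(2s)},\qquad m=\eta^{-p},\qquad\delta=\sqrt{m/n}.$$
Then $r_n=\delta/\eta$ and $\sqrt\lambda\le\delta$.

Let $|f|_s$ be the RKHS norm on $\Omega$ modulo constants, with inner product $\langle\cdot,\cdot\rangle_s$. The coefficients in (2) sum to zero, so
$$\langle\hat f_h,\varphi\rangle_s=\boldsymbol z_h^\top\boldsymbol K_x^{-1}\boldsymbol\varphi.\tag{B.1}$$
Let $\mathcal H$ be the space of mean-zero functions in $H^s(\Omega)$, with $\|f\|_\lambda^2=\|f\|^2+\lambda|f|_s^2$. We center $\hat f_h$ so that it lies in $\mathcal H$. The Gagliardo–Nirenberg inequalities give
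$$\|f\|_\infty\le C\sqrt m\|f\|_\lambda,\qquad\eta\|\nabla f\|\le C\|f\|_\lambda,\qquad\eta\|\nabla f\|_\infty\le C\sqrt m\|f\|_\lambda,\tag{B.2}$$
the second for $s\ge1$ and the third for $s>p/2+1$.

For a function $\psi$ on the torus, let $\boldsymbol T(\psi)$ be the Toeplitz matrix with entries $\langle\!\langle\psi(\theta)e^{\mathrm iN\theta\cdot(u_i-u_j)}\rangle\!\rangle$.

**Lemma 1.** *We have $\|\boldsymbol W\|\le C$, and $\|F(\boldsymbol W)-\boldsymbol T(F\circ\omega)\|_F^2=o(n)$ for every continuous $F$.*

*Proof.* Rescaling and periodizing the spectral integral shows that the uncentered Gram matrix is $n^{1-2\beta}\boldsymbol T(1/\omega_N)$, where
$$1/\omega_N(\theta)=(2\pi)^q\sum_j(N^{-2}+|\theta+2\pi j|^2)^{-t}.$$
By Dini's theorem, $\omega_N\downarrow\omega$ uniformly. Parseval's identity and the formula $\boldsymbol z^\top\boldsymbol A^{-1}\boldsymbol z=\sup_{\boldsymbol c}(2\boldsymbol c^\top\boldsymbol z-\boldsymbol c^\top\boldsymbol A\boldsymbol c)$ give
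$$\boldsymbol T(1/\omega_N)^{-1}\preceq\boldsymbol T(\omega_N).$$

Fix a real even trigonometric polynomial $c$. For all but $o(n)$ indices $i$, its coefficients can be centered at $Nu_i$ inside the grid. The same formula then bounds the $i$-th diagonal entry of the inverse below by
$$\langle\!\langle2c-c^2/\omega\rangle\!\rangle=w-\langle\!\langle(c-\omega)^2/\omega\rangle\!\rangle .$$
The last term can be made arbitrarily small. Indeed, let $c_0=(\sum_j(1-\cos\theta_j))^{\lceil t\rceil}$. The weight $c_0^2/\omega$ is bounded, so $\omega/c_0$ can be approximated by trigonometric polynomials in the corresponding $L^2$ space.

Thus $\boldsymbol T(\omega_N)-\boldsymbol T(1/\omega_N)^{-1}$ is positive semidefinite, with bounded norm and trace $o(n)$. Centering subtracts a rank-one matrix, since $\boldsymbol z^\top\boldsymbol W\boldsymbol z$ is the minimum of the form $\boldsymbol T(1/\omega_N)^{-1}$ over $\boldsymbol z+\mathbb R\boldsymbol1$. This proves the norm bound and the case $F(x)=x$.

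For trigonometric polynomials, $\boldsymbol T(\psi)\boldsymbol T(\psi')-\boldsymbol T(\psi\psi')$ has bounded norm and rank $o(n)$. Uniform approximation of $\omega$ and $F$ gives the general case. ∎

For a matrix $\boldsymbol M$ determined by the responses, with $\|\boldsymbol M\|\le C$, define the bilinear form
$$D_M(f,\varphi)=n^{-1}\big(\boldsymbol f^\top\boldsymbol M\boldsymbol\varphi-\mathbb E_y\boldsymbol f^\top\boldsymbol M\boldsymbol\varphi\big).$$

**Lemma 2.** *Suprema below are over the unit ball of $\mathcal H$.*

*(a) If $f,\varphi$ are determined by the responses, then $\mathbb E_yD_M(f,\varphi)^2\le C\|f\|_\infty^2\|\varphi\|^2/n$. Moreover, $\sup_\varphi|D_M(f,\varphi)|=O_P(\delta)\|f\|_\infty$.*

*(b) If $s>\beta p$, then $\sup_{f,\varphi}|D_M(f,\varphi)|=O_P(\delta\log n)=o_P(1)$.*

*(c) If $s>\beta(p+2)$, then $\sup_\varphi n^{-1}\sum_i|\nabla\varphi(x_i)|^2=O_P(\eta^{-2})$.*

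*Proof.* Given the responses, the $x_i$ are independent, with densities at most $C\nu$.

(a) Split $\boldsymbol f$ and $\boldsymbol\varphi$ into conditional means and centered parts. The quadratic part has variance at most $C\|\boldsymbol M\|_F^2\|f\|_\infty^2\|\varphi\|^2$. Each linear part has variance at most $Cn\|\boldsymbol M\|^2\|f\|_\infty^2\|\varphi\|^2$. For the supremum, sum over an orthonormal basis $(\varphi_k)$ of $\mathcal H$. By (B.2), $\sum_k\|\varphi_k\|^2\le Cm$.

(b) We follow the symmetrization method of Rudelson (1999). For Hilbert space vectors $a_1,\dots,a_n$, put $[a]=\|\sum_ia_i\otimes a_i\|^{1/2}$. With independent random signs, the matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1) gives
$$\mathbb E\Big\|\sum_i\pm\,a_i\otimes b_i\Big\|\le C\sqrt{\log n}\,\big([b]\max_i|a_i|+[a]\max_i|b_i|\big).\tag{B.3}$$
Suppose the $a_i$ are independent, with $|a_i|^2\le Cm$ and $\mathbb Ea_i\otimes a_i\preceq CI$. Symmetrization gives $\mathbb E[a]^2\le Cn+C\sqrt{m\log n}\,\mathbb E[a]$, and hence
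$$\mathbb E[a]^2\le Cn.\tag{B.4}$$

Write the representer in $\mathcal H$ of evaluation at $x_i$ as $\bar a_i+e_i$, where $\bar a_i$ is its conditional mean. Then $|\bar a_i|\le C$, and (B.4) applies conditionally to $(e_i)$. The operator of $nD_M$ has three kinds of terms.

- The terms linear in $e$ have expected squared Hilbert–Schmidt norm at most $Cm\sum_i|\sum_jM_{ij}\bar a_j|^2\le Cmn$, and likewise with $\boldsymbol M^\top$.
- The centered diagonal quadratic terms have expected norm $O(\sqrt{mn\log n})$, by symmetrization, (B.3) and (B.4).
- For $\sum_{i\ne j}M_{ij}e_i\otimes e_j$, decoupling replaces the second factor by an independent copy $e_j'$, at the cost of a constant in the expected norm (de la Peña and Giné, 1999, Theorem 3.1.1). Put $b_i=\sum_{j\ne i}M_{ij}e_j'$. Then $[b]\le C[e']$, and Hoeffding's inequality in Hilbert space (Pinelis, 1994) gives $\mathbb E\max_i|b_i|^2\le Cm\log n$. Symmetrization and (B.3) give the bound $C\sqrt{mn}\log n$.

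(c) Apply (B.4) to $\eta$ times the representers of $\varphi\mapsto\partial_j\varphi(x_i)$, using (B.2). ∎

We record two consequences. Let $V(f,\varphi)=n^{-1}\boldsymbol f^\top\boldsymbol H\boldsymbol\varphi$ and $\bar r(x)=n^{-1}\sum_ir(x,y_i)-1$. Then $\|\bar r\|_\infty\to0$ and $\|\bar r\|=O_P(n^{-1/2})$. For centered functions,
$$\mathbb E_yV(f,\varphi)=\langle f,\varphi\rangle+\langle f\varphi,\bar r\rangle-\langle f,\bar r\rangle\langle\varphi,\bar r\rangle+O(\|f\|\|\varphi\|/n).$$
For $s>\beta p$, Lemma 2 therefore gives, uniformly in $\varphi\in\mathcal H$,
$$|V(f,\varphi)-\langle f,\varphi\rangle|\le\begin{cases}o_P(1)\|f\|_\lambda\|\varphi\|_\lambda,&\text{uniformly in }f\in\mathcal H,\\ O_P(\delta)\|f\|_\infty\|\varphi\|_\lambda,&\text{for }f\text{ determined by the responses.}\end{cases}\tag{B.5}$$

Next, suppose that $\boldsymbol M\succeq0$, that $n^{-1}\sum_i|M_{ii}-w'|\to0$ for a constant $w'$, and that $\boldsymbol g^\top\boldsymbol M\boldsymbol g=o_P(n)$ for every continuous function $g$ of the response. Then, uniformly on the unit ball of $L^2(\nu)$,
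$$n^{-1}\mathbb E_y\boldsymbol f^\top\boldsymbol M\boldsymbol\varphi\to w'\langle f,(I-T^*T)\varphi\rangle.\tag{B.6}$$
Indeed, the left side equals
$$n^{-1}\sum_iM_{ii}\operatorname{Cov}(f,\varphi\mid y_i)+n^{-1}\sum_{i,j}M_{ij}Tf(y_i)T\varphi(y_j).$$
Continuity of $r$ makes the functions of $y$ appearing here uniformly bounded and equicontinuous. The claim follows from the law of large numbers on a finite net.

## Appendix C. Proof of Theorem 1

### C.1. Part (a)

**A common variational problem.** For $\epsilon>0$, put $\tau=\epsilon n^{2\beta-1}$, $\sigma=1-(1+\tau)^{-2}$, and
$$F_\tau(x)=\frac{1-(1+\tau x)^{-2}}\sigma,\qquad A(\boldsymbol z)=\frac{\boldsymbol z^\top(2\epsilon\boldsymbol K_x^{-1}+\epsilon^2\boldsymbol K_x^{-2})\boldsymbol z}{n\sigma}.$$
For $\epsilon=0$, use the limits $\sigma=0$, $F_0(x)=x$ and $A(\boldsymbol z)=\lambda\boldsymbol z^\top\boldsymbol K_x^{-1}\boldsymbol z$. Let $\boldsymbol M=F_\tau(\boldsymbol W)$ and $Q(\boldsymbol z)=\boldsymbol z^\top\boldsymbol M\boldsymbol z/n$. By (1), the $\boldsymbol z_h$ are the successive minimizers of
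$$(Q+A)/(V+\sigma A).$$
Call the minimum values $\hat\mu_h$. Since $\tau/(1+\tau)\le\sigma\le2\tau$, we have $A(\boldsymbol z_h)\ge\lambda|\hat f_h|_s^2$ and $\epsilon/\sigma\le n^{1-2\beta}+\epsilon=o(n)$.

We check the hypotheses of (B.6). Passing to subsequences, assume that $\tau$ converges in $[0,\infty]$. Concavity gives $F_\tau(x)\le1+x$, so $\boldsymbol M$ is bounded. If the limit of $\tau$ is finite, Lemma 1 gives the diagonal condition with some $w'>0$. For $\epsilon=0$, this constant is $w$.

If $\tau\to\infty$, then for every fixed $\tau'$, eventually
$$\boldsymbol I-(\boldsymbol I+\tau'\boldsymbol W)^{-2}\preceq\sigma\boldsymbol M\preceq\boldsymbol I.$$
Lemma 1 with $\tau'$ large gives $w'=1$. In all cases, $\sigma w'\le1+o(1)$.

For a smooth $g$ evaluated at the $u_i$, the bound $F_\tau(x)\le2(1+\tau)x$ gives $\boldsymbol g^\top\boldsymbol M\boldsymbol g\le C_g(n^{1-2\beta}+\epsilon)=o(n)$. Boundedness of $\boldsymbol M$ and (ii) extend this to continuous $g$ evaluated at the $y_i$. Thus (B.6) applies.

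**Upper bound.** Consider $f=\int\kappa_{\mathcal X}(\cdot,x)v(x)\nu(x)\,dx$, with $v$ continuous and centered. These functions are dense in $L^2(\nu)$ modulo constants, because the spectral density is positive.

The vector $\boldsymbol z=\boldsymbol K_x\boldsymbol v/n$ approximates $\boldsymbol H\boldsymbol f$ uniformly. It satisfies $\boldsymbol z^\top\boldsymbol K_x^{-1}\boldsymbol z=O(1)$ and $\boldsymbol z^\top\boldsymbol K_x^{-2}\boldsymbol z=O(1/n)$, so $A(\boldsymbol z)\to0$. Lemma 2(a), (B.6) and the min–max principle on finite-dimensional spaces of such vectors give
$$\hat\mu_h\le w'(1-\rho_h^2)+o_P(1).\tag{C.1}$$

**Convergence.** The eigenvalue equation gives
$$Q(\boldsymbol z_h)+(1-\sigma\hat\mu_h)A(\boldsymbol z_h)=\hat\mu_h .$$
By (C.1), the coefficient of $A$ is at least $\rho_h^2-o_P(1)$. Hence $A(\boldsymbol z_h)=O_P(1)$ for $h\le l$. Then (B.5) gives $\|\hat f_h\|_\lambda=O_P(1)$ and $\|\hat f_h\|\to1$. Lemma 2(b) and (B.6) give $Q(\boldsymbol z_h)=w'(1-\|T\hat f_h\|^2)+o_P(1)$. Therefore
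$$\|T\hat f_h\|^2\ge\rho_h^2+\rho_h^2A(\boldsymbol z_h)/w'-o_P(1).\tag{C.2}$$

Suppose inductively that $\hat f_j\to f_j$ and $A(\boldsymbol z_j)\to0$ for $j<h$. Orthogonality in $V+\sigma A$, Cauchy–Schwarz and (B.5) give $\langle\hat f_h,f_j\rangle\to0$. Consequently
$$\|T\hat f_h\|^2\le\rho_{h+1}^2+(\rho_h^2-\rho_{h+1}^2)\langle\hat f_h,f_h\rangle^2+o_P(1).$$
With (C.2), this proves $\hat f_h\to f_h$, $A(\boldsymbol z_h)\to0$ and $\hat\mu_h\to w'(1-\rho_h^2)$. Convergence at the sample points follows from (B.5), after approximating the continuous function $f_h$ uniformly by smooth functions.

For $\epsilon=0$, we have $\hat\mu_h=n^{1-2\beta}\theta_h$ and $n^{-1}\operatorname{tr}\boldsymbol W\to w$, which proves the last assertion. In this case the coefficient of $A$ equals one, so the argument at $h=l+1$ also gives
$$\hat\mu_{l+1}\ge w(1-\rho_{l+1}^2)-o_P(1).\tag{C.3}$$

### C.2. Part (b)

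From now on $\epsilon=0$, so $\boldsymbol M=\boldsymbol W$. Put $\mu_1=w(1-\rho_1^2)$. Lemma 2(a), (B.6) and approximation by bounded functions give, for each fixed centered $f\in L^2(\nu)$,
$$Q(\boldsymbol f)-\mu_1V(\boldsymbol f)\to w(\rho_1^2\|f\|^2-\|Tf\|^2)\ge0.\tag{C.4}$$
We show that fitting noise lowers the objective by a fixed amount.

Choose $j\in\mathbb Z^q\setminus\{0\}$ for which the Fourier coefficient $\hat\omega(j)$ is nonzero. Let $f$ be smooth, centered and uniformly close to $f_1$. Set $v_i^0=f(x_{i'})-Tf(y_{i'})$ when $u_{i'}=u_i+j/N$, and $v_i^0=0$ when there is no such grid point. Lemma 1 and the variance calculation of Lemma 2(a) give
$$n^{-1}\boldsymbol v^{0\top}(\boldsymbol W-\mu_1\boldsymbol H)\boldsymbol f\to\hat\omega(j)\,\mathbb E\operatorname{Var}(f\mid Y).$$
This limit is bounded away from zero because $r$ is positive.

Call $x_i$ isolated if no other sample point lies within $c_0n^{-1/p}$. The expected fraction of other points is at most $Cc_0^p$. Moving one observation changes their number by a bounded amount, by a packing argument. The Efron–Stein inequality therefore shows that this fraction concentrates.

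Let $\boldsymbol v$ equal $\boldsymbol v^0$ at isolated points and zero elsewhere. For a small fixed $c_0$, with probability tending to one,
$$|n^{-1}\boldsymbol v^\top(\boldsymbol W-\mu_1\boldsymbol H)\boldsymbol f|\ge c_1>0 .$$
Interpolate $\boldsymbol v$ by disjoint smooth bumps of radius $c_0n^{-1/p}/2$. The squared $H^k$ norm is $O(n^{2k/p})$ for integers $k$, and hence for $k=s$ by interpolation. Thus $A(\boldsymbol v)\le Cn^{2s/p-2\beta}\le C$, whereas $A(\boldsymbol f)\to0$.

For a suitable sign and any fixed $a>0$, the form $Q+A-\mu_1V$ at $\boldsymbol f\pm a\boldsymbol v$ is at most
$$C\|f-f_1\|-2ac_1+Ca^2+o_P(1).$$
The constants are uniform for $f$ near $f_1$. Choose $a$ small, and then $f$ close enough to $f_1$. This gives $\hat\mu_1\le\mu_1-c_2$ with probability tending to one, for some $c_2>0$.

It follows that $Q(\boldsymbol z_1)-\mu_1V(\boldsymbol z_1)\le-c_2$. Since $\boldsymbol W$ is bounded, (C.4) keeps $\boldsymbol z_1$ a fixed distance, in $\operatorname{Var}_n$, from the values of every fixed function. ∎

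## Appendix D. Proof of Theorem 2

We work on events whose probability tends to one.

### D.1. A target with gradients exactly in the central subspace

Define $L_n$ by $\langle L_nf,\varphi\rangle=\mathbb E_yQ(f,\varphi)$. Explicitly, $L_nf=w_nf+R_nf$, where
$$w_n(x)=\frac1n\sum_iW_{ii}r(x,y_i),\qquad R_nf(x)=\frac1n\sum_{i\ne j}W_{ij}r(x,y_i)Tf(y_j).$$
This self-adjoint operator annihilates constants. By (B.6), it converges in norm to $w(I-T^*T)$. Its first $l$ centered unit eigenfunctions and eigenvalues therefore satisfy $f_{n,h}\to f_h$ and $\mu_{n,h}\to w(1-\rho_h^2)$. They are determined by the responses.

Since $w_n\to w$ uniformly, the denominator in
$$f_{n,h}=-R_nf_{n,h}/(w_n-\mu_{n,h})$$
converges uniformly to $w\rho_h^2>0$. By (iv) and $\|\boldsymbol W\|\le C$, each derivative of $f_{n,h}$ is bounded, so $f_{n,h}\to f_h$ in $C^1$. The formula also shows that $f_{n,h}$, like $w_n$, **depends on $x$ only through $\boldsymbol Px$**.

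### D.2. Upper bounds

Fix $h\le l$, and abbreviate $f=f_{n,h}$ and $\mu=\mu_{n,h}$. Lemma 2(a) and (B.5) give
$$\sup_{\|\varphi\|_\lambda\le1}\big|Q(f,\varphi)+\lambda\langle f,\varphi\rangle_s-\mu V(f,\varphi)\big|=O_P(\delta).\tag{D.1}$$
The inner product $B=Q+\lambda\langle\cdot,\cdot\rangle_s+V$ dominates $\frac12\|\cdot\|_\lambda^2$. By (B.1), the operator representing $V$ with respect to $B$ has eigenpairs $(\hat f_j,(1+\hat\mu_j)^{-1})$, and vanishes on their orthogonal complement.

For $j\ne h$, the numbers $1-(1+\mu)/(1+\hat\mu_j)$ are bounded away from zero, by Section C.1 and (C.3). Hence (D.1) shows that the $B$-projection of $f$ onto $\hat f_h$ has the form
$$\check f_h=c_h\hat f_h=f+\Delta_h,\qquad\|\Delta_h\|_\lambda=O_P(\delta),\qquad c_h\to1.\tag{D.2}$$
Testing (D.1) with $\hat f_h$ also gives $\hat\mu_h-\mu=O_P(\delta)$.

Because $1\le d<p$, we have $s>1$. The upper bound in (a) now follows from (B.2) and $(\boldsymbol I-\boldsymbol P)\nabla f=0$.

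For (b), Lemma 2(c) shows that $\widehat{\boldsymbol\Gamma}$ differs by $O_P(r_n)$ from the matrix formed with the functions $f_{n,h}/c_h$. That matrix has range in $\mathcal S$ and converges to $\boldsymbol\Gamma$. The Davis–Kahan theorem gives (b).

### D.3. An identity for the error

Fix a unit vector $v\perp\mathcal S$. For smooth $\psi$ compactly supported inside $\Omega$, put
$$k=\frac{\partial_v\psi}{\nu\,(w_n-\mu)}.$$
Integration by parts shows that $k$ is orthogonal to every function of $\boldsymbol Px$. In particular, $k\in\mathcal H$, $Tk=0$, $L_nk=w_nk$ and $\langle f,k\rangle=0$. Thus
$$\langle\Delta_h,(L_n-\mu)k\rangle=-\int\psi\,\partial_v\Delta_h\,dx.$$
Testing the eigenvalue equation of $\check f_h$ with $k$ gives
$$\int\psi\,\partial_v\Delta_h\,dx=\frac1n\sum_ik(x_i)b_{h,i}+\lambda\langle\check f_h,k\rangle_s+\mathcal R(k),\tag{D.3}$$
where $\boldsymbol b_h=(\boldsymbol W-\mu\boldsymbol H)\boldsymbol f$ and
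$$\mathcal R(k)=D_W(\Delta_h,k)-\mu\{V(\Delta_h,k)-\langle\Delta_h,k\rangle\}-(\hat\mu_h-\mu)V(\check f_h,k).$$
By Lemma 2, (B.5) and (D.2), we have $\mathcal R(k)=o_P(\delta)\|k\|_\lambda$ uniformly over these test functions. For a single bounded $k$ determined by the responses, we have $\mathcal R(k)=O_P(\delta^2)$.

We also need the behavior of $\boldsymbol b_h$. Put $e_{h,i}=f_h(x_i)-\rho_hg_h(y_i)$ and $U_h(x,y)=\rho_h^2f_h(x)-\rho_hg_h(y)$. Let $\boldsymbol W^\circ$ be the off-diagonal part of $\boldsymbol W$. Since $|\boldsymbol W\boldsymbol g_h|^2=o_P(n)$ and $\sum_i(W_{ii}-w)^2=o(n)$,
$$\boldsymbol b_h=w\boldsymbol U_h+\boldsymbol W^\circ\boldsymbol e_h+o_P(\sqrt n)$$
in Euclidean norm. We claim that $\max_i|b_{h,i}|=o_P(\sqrt n)$, and that for any uniformly bounded deterministic functions $\Phi_n$,
$$\frac1n\sum_i\Phi_n(x_i)b_{h,i}b_{j,i}=w^2\,\mathbb E\Big[\Phi_n(X)\big\{U_hU_j+\gamma\operatorname{Cov}(f_h,f_j\mid Y)\big\}\Big]+o_P(1).\tag{D.4}$$

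To prove this, replace $\boldsymbol W^\circ$ by $\boldsymbol T(\omega')$, where $\omega'$ is a real even trigonometric polynomial of mean zero approximating $\omega-w$. By Lemma 1, this changes $\boldsymbol b_h/\sqrt n$ by an arbitrarily small amount in conditional mean square. The new entries are bounded, which proves the claim about the maximum.

Given the responses, each new entry is independent of all but boundedly many others. Chebyshev's inequality therefore reduces (D.4) to its conditional mean. The cross terms vanish because $\boldsymbol T(\omega')$ has zero diagonal. The remaining noise term is
$$\frac1n\sum_{i,i'}T(\omega')_{ii'}^2\,\mathbb E[\Phi_n\mid y_i]\operatorname{Cov}(f_h,f_j\mid y_{i'}).$$
By (ii) and continuity, we may replace $y_{i'}$ by $y_i$. Away from the boundary of the grid, the squared entries in each row sum to $\langle\!\langle\omega'^2\rangle\!\rangle$. This tends to $\gamma w^2$ as the approximation improves, proving (D.4).

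### D.4. The lower bound

Fix $R\ge1$. Pack a fixed cube inside $\Omega$ with subcubes of side $R\eta$ and centers $o_a$. Let $\psi_0$ be a nonzero smooth bump inside the centered unit cube. Put
$$\psi_a(x)=(R\eta)^{1-p/2}\psi_0\big((x-o_a)/(R\eta)\big),$$
and let $k_a$ be the associated test functions. Any combination with unit coefficient vector satisfies
$$\|\psi\|\le CR\eta,\qquad\|k\|\le C,\qquad\sqrt\lambda\,|k|_s\le CR^{-s}.$$
Define $\Xi_a=n^{-1}\sum_ik_a(x_i)b_{h,i}$. Using the coefficients $\boldsymbol\Xi/|\boldsymbol\Xi|$ in (D.3) gives
$$CR\eta\|\partial_v\Delta_h\|\ge|\boldsymbol\Xi|-R^{-s}O_P(\delta)-o_P(\delta),\tag{D.5}$$
where the $O_P(\delta)$ factor does not depend on $R$.

Expand $|\boldsymbol\Xi|^2$ as a double sum over observations. Apply (D.4) with
$$\Phi_n(x)=\sum_a(\partial_v\psi_0)^2\big((x-o_a)/(R\eta)\big).$$
Since $\gamma>0$ and $\operatorname{Var}(f_h\mid Y)\ge\min r$, the diagonal part is at least $cR^{-p}\delta^2$ with probability tending to one.

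Now condition on all $(y_i,\boldsymbol Px_i)$. The $b_{h,i}$ are then fixed, with $|\boldsymbol b_h|^2\le Cn$. The vectors $(k_a(x_i))_a$ are independent and centered. Their covariance matrices are diagonal, since the supports are disjoint. Put $\sigma_a^2=\operatorname{Var}(\Xi_a)$ under this conditioning. Then
$$\sum_a\sigma_a^2\le C\delta^2,\qquad\max_a\sigma_a^2\le C\delta^2(R\eta)^{p-d}=o(\delta^2).$$
The second bound holds because each subcube has conditional probability $O((R\eta)^{p-d})$. The off-diagonal part of $|\boldsymbol\Xi|^2$ is centered, with variance at most $2\sum_a\sigma_a^4=o(\delta^4)$.

Hence $|\boldsymbol\Xi|\ge cR^{-p/2}\delta$ with probability tending to one. As $s>p/2$, a large fixed $R$ makes this term dominate in (D.5) with any prescribed probability below one. Since $\partial_v\Delta_h=c_h\partial_v\hat f_h$, part (a) follows. ∎

## Appendix E. Proof of Theorem 3

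The case $d=p$ is trivial, so let $d<p$. The hypothesis on $s$ says that $r_n^2=o(n^{-1/2})$. For $v\perp\mathcal S$ and $v'\in\mathcal S$, (D.2) and Lemma 2(c) give
$$v^\top\widehat{\boldsymbol\Gamma}v'=\sum_hc_h^{-2}\,\frac1n\sum_i(\chi\,\partial_{v'}f_{n,h}\,\partial_v\Delta_h)(x_i)+O_P(r_n^2).$$

Regard each sample average as a linear functional of $\Delta_h\in\mathcal H$. By (B.2), its representer is an average of conditionally independent vectors of norm at most $C\sqrt m/\eta$. It therefore differs from its conditional mean by $O_P(\delta/\eta)$. The bound on $\bar r$ shows that the conditional mean differs from integration against $\nu$ by $O_P(n^{-1/2}/\eta)$. We may thus replace the average by the integral, at a cost of $O_P(\delta^2/\eta)$.

Apply (D.3) with $\psi=\chi\nu\,\partial_{v'}f_{n,h}$. Here $\partial_v\psi=\partial_v(\chi\nu)\,\partial_{v'}f_{n,h}$. The function $k$ is determined by the responses and has bounded derivatives, so both remainder terms in (D.3) are $O_P(\delta^2)$. Consequently
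$$(\boldsymbol I-\boldsymbol P)\widehat{\boldsymbol\Gamma}\boldsymbol P=\sum_hc_h^{-2}\,\frac1n\sum_i\frac{b_{h,i}}{w_n(x_i)-\mu_{n,h}}\,\boldsymbol a(x_i)\nabla f_{n,h}(x_i)^\top+o_P(n^{-1/2}).\tag{E.1}$$

Condition again on all $(y_i,\boldsymbol Px_i)$. In each inner sum, only the vectors $\boldsymbol a(x_i)$ remain random. They are bounded and independent. They are also centered, by integration by parts and the conditional independence of $X$ and $Y$ given $\boldsymbol PX$. Each inner average is therefore $O_P(n^{-1/2})$, so $c_h^{-2}$ may be replaced by one.

The bounds $|\boldsymbol b_h|^2\le Cn$ and $\max_i|b_{h,i}|=o_P(\sqrt n)$ give the conditional Lindeberg condition. To compute the covariance, use the uniform limits $w_n-\mu_{n,h}\to w\rho_h^2$ and $\nabla f_{n,h}\to\nabla f_h$. Then apply (D.4) to the entries of $\mathbb E[\boldsymbol a\boldsymbol a^\top\mid\boldsymbol PX]\otimes\nabla f_h\nabla f_j^\top$. The limiting covariance of $\sqrt n$ times the sum in (E.1) is
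$$\sum_{h,j\le l}\mathbb E\left[\frac{U_hU_j+\gamma\operatorname{Cov}(f_h,f_j\mid Y)}{\rho_h^2\rho_j^2}\;\boldsymbol a\boldsymbol a^\top\otimes\nabla f_h\nabla f_j^\top\right],$$
which is (3). Thus $\sqrt n(\boldsymbol I-\boldsymbol P)\widehat{\boldsymbol\Gamma}\boldsymbol P\xrightarrow{d}\boldsymbol G$.

Finally, the diagonal blocks of $\widehat{\boldsymbol\Gamma}$ on $\mathcal S$ and $\mathcal S^\perp$ converge to $\boldsymbol\Gamma$ and zero. First-order perturbation in the off-diagonal block gives
$$\widehat{\boldsymbol P}-\boldsymbol P=(\boldsymbol I-\boldsymbol P)\widehat{\boldsymbol\Gamma}\boldsymbol\Gamma^++\boldsymbol\Gamma^+\widehat{\boldsymbol\Gamma}(\boldsymbol I-\boldsymbol P)+o_P(n^{-1/2}),$$
which proves the theorem. ∎
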